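# Characterizing the Limits of Batch Q-Learning: A Tail Comparison for Every Model and Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple model of the optimal Q-function makes a learned policy easy to inspect, but a correct model does not by itself make learning from logged data possible. Existing theory consists largely of sufficient conditions and particular hard examples. We give a minimax characterization that applies to every function class and every sequence of logged state–action distributions. Two Q-functions can be told apart under all compatible transitions when, and only when, their difference at some stage has a sufficiently heavier tail than the difference of their values at the next stage. One estimator attains this limit for all pseudometric losses at once, up to a factor in sample size given by the horizon, the metric entropy and logarithms. It needs neither Bellman completeness nor knowledge of the logging policy. For linear models with action overlap and well-conditioned features, the same comparison yields one number that determines the minimax regret up to polynomial factors. This number can be polynomial, stretched exponential or exponential in the horizon, depending on the tails of the logged features. Finally, we show that least squares and all its spectral variants can need exponentially many trajectories where polynomially many suffice.

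## 1. Introduction

Firms and hospitals often hold long records of sequential decisions and have little freedom to experiment. Batch reinforcement learning (RL) turns such records into a policy. When the policy has to be explained, a natural choice is a simple model of the optimal Q-function, usually a linear one whose weights can be read directly (Murphy 2005, Rudin 2019). The explanation and the policy are both only as reliable as the fitted model.

Yi et al. (2025) develop this approach. They fit one regression per stage with a spectral filter, select the regularization from the data, and bound the loss of the resulting policy. The constant in their bound grows factorially with the horizon. Their analysis also treats the conditional mean of each estimated regression target as linear, which is a form of Bellman completeness. A manager who believes only that the optimal Q-function is linear is left without a guarantee.

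Such a guarantee cannot always exist. Wang et al. (2021) construct problems with a correct linear model and well-conditioned features that require exponentially many samples. They ask which conditions on the model and the data are necessary for efficient learning. Perdomo et al. (2023) describe a sharp answer as elusive even for linear policy evaluation, and provide one for a class of linear estimators. This leaves the basic question: *given a model and the distribution of the logged data, what can any method learn?*

We answer this question in the minimax sense. The contributions are as follows.

- **Methodologically**, we introduce the *tail discrepancy* between two Q-functions. It depends only on one-dimensional marginal distributions. We control it with an estimator that checks Bellman residuals on subgroups defined by the model itself.
- **Theoretically**, we prove that the tail discrepancy determines the minimax estimation error for every function class and every data distribution (Theorem 1). For linear models with overlap, we obtain a corresponding characterization of policy learning (Theorem 2). It gives a necessary and sufficient condition for polynomial sample complexity (Corollary 1).
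- **In examples**, we compute the dependence on the horizon for five families of features, including the leading constants in the exponents (Theorem 3). We also separate the proposed estimator exponentially from all spectral methods (Theorem 4).

Section 2 gives the setting and related work, and Section 3 the method. Section 4 states the main results, and Section 5 evaluates them. Section 6 concludes. All proofs are in the appendix.

## 2. Problem setting and related work

### 2.1. Formulation connection: from batch Q-learning to a design problem

There are $T$ stages and a finite action set. At stage $t$ the decision maker has observed a history $H_t$, takes an action $A_t$ and receives a reward $R_t$. The state $S_t$ is a summary of $H_t$ with values in a standard Borel space. It need not be Markov. The optimal functions satisfy
$$Q_t^*(H_t,A_t)=E[R_t+V^*_{t+1}(H_{t+1})\mid H_t,A_t],\qquad V_t^*=\max_aQ_t^*(\cdot,a),\qquad V^*_{T+1}=0 .$$
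The generalization error, or regret, of a policy $\pi$ is
$$\operatorname{Reg}(\pi)=E[V_1^*-V_1^\pi]=\sum_{t=1}^TE_\pi\big[V_t^*(H_t)-Q_t^*(H_t,A_t)\big],\tag{1}$$
where the second equality follows by telescoping.

The learner observes $n\ge2$ independent trajectories from a logging policy. Let $P_t$ be the law of $(S_t,A_t)$ in these data. We call $(P_1,\dots,P_T)$ the *design*. In regression, the model and the law of the covariates determine what can be learned. We seek the analogous statement here. Accordingly, we fix the model and the design and take the worst case over all compatible transitions and rewards.

The model is a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_T$ of measurable functions of $(s,a)$ with values in $[-1,1]$. For $f\in\mathcal F$, put $V^f_t(s)=\max_af_t(s,a)$ and $V^f_{T+1}=0$. For a pair $f,g\in\mathcal F$, define the random variables
$$U_t=(f_t-g_t)(S_t,A_t),\qquad W_{t+1}=(V^f_{t+1}-V^g_{t+1})(S_{t+1}).\tag{2}$$
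The design determines the law of each, but not their joint law.

The *minimax error* over a class of problems is the infimum of those $r$ for which some learner has error at most $r$, with probability at least $3/4$, on every problem in the class. We write $\operatorname{sd}$ for standard deviation. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### 2.2. Intrinsic phenomenon: errors hidden by later errors

The mean rewards implied by $f$ and $g$ differ by $U_t-E[W_{t+1}\mid S_t,A_t]$. An error at one stage is therefore invisible if the transitions match it with a value error at the next stage. Such matches can be chained, and the error may grow along the chain.

Suppose that a scalar feature $x$ is uniform on $\{\pm\frac12,\pm1\}$, and that the optimal next action has feature $\operatorname{sign}(x)$. Least squares converts a weight error $u_{t+1}$ into the weight error $u_t=\frac65u_{t+1}$, so errors grow exponentially. Yet this growth is detectable. Customers with $x=1$ carry an error larger than any error at the next stage, and no transition law can hide that. What matters is how the tails of $U_t$ and $W_{t+1}$ compare.

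### 2.3. Related work

#### 2.3.1. Sufficient conditions for batch learning.

Murphy (2005) and Goldberg and Kosorok (2012) analyze Q-learning under overlap, with bounds exponential in $T$. Polynomial bounds are available under completeness and concentrability (Munos and Szepesvári 2008, Chen and Jiang 2019), or under a bound on the transition densities (Xie and Jiang 2021). They are also available for trajectory data under concentrability when every policy has a linear Q-function (Tkachuk et al. 2024). Gordon (1995) and Zanette et al. (2019) obtain stability by limiting extrapolation. We assume only that the model contains the optimal Q-function.

#### 2.3.2. Lower bounds and characterizations.

Hard instances are given by Wang et al. (2021), Zanette (2021), Foster et al. (2022) and Liu et al. (2026). Three works are closest to ours in aim. Perdomo et al. (2023) characterize when linear estimators can evaluate a policy. Amortila et al. (2026) identify a coverage parameter for least squares temporal difference learning. Jia et al. (2024) relate the cost of evaluation to concentrability in an aggregated model. Their quantities depend on the transitions. Ours depends on the model and the design alone, and our bounds cover all estimators and extend to policy learning.

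#### 2.3.3. Residual tests and convex order.

Testing Bellman residuals on partitions built from pairs of candidates is the idea of Xie and Jiang (2021). Zanette and Wainwright (2022) study general test functions, and van der Laan and Kallus (2025) study Bellman calibration. Our estimator belongs to this family. The new point is that threshold tests already reach the minimax limit.

Our converse uses a quantitative form of Strassen's (1965) coupling theorem. The underlying optimization is the barycentric transport problem of Gozlan et al. (2017), whose monotone structure is known (Gozlan and Juillet 2020, Backhoff-Veraguas et al. 2020). We prove the version that we need. Expressing minimax risk through a modulus follows Donoho and Liu (1991).

## 3. Methodology

### 3.1. Road-map: comparing tails

For a random variable $Y$ and $\alpha\in(0,1)$, let
$$L_Y(\alpha)=\max\{\operatorname{Cov}(\varphi,Y):\,0\le\varphi\le1,\ E\varphi=\alpha\},\qquad \Gamma_\alpha(Y)=L_Y(\alpha)/\alpha .\tag{3}$$
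Thus $\Gamma_\alpha(Y)$ is the mean of the top $\alpha$ fraction of $Y$ minus the overall mean. It is the conditional value-at-risk deviation of Rockafellar et al. (2006). Write $\bar\alpha=\min\{\alpha,1-\alpha\}$.

**Definition 1.** The *tail discrepancy* of $U$ from $W$, and that of a pair $f,g\in\mathcal F$, are
$$\mathsf D(U\Vert W)=\sup_{0<\alpha<1}\frac{[L_U(\alpha)-L_W(\alpha)]_+}{\sqrt{\bar\alpha}},\qquad \mathsf D(f,g)=\max_{t\le T}\mathsf D(U_t\Vert W_{t+1}).$$

Equivalently, $\mathsf D(U\Vert W)\le\epsilon$ means that, for both signs,
$$\Gamma_\alpha(\pm U)\le\Gamma_\alpha(\pm W)+\epsilon/\sqrt\alpha\qquad\text{for all }\alpha\le\tfrac12 .\tag{4}$$
For $\epsilon=n^{-1/2}$, the last term is the sampling error in a subgroup that holds a fraction $\alpha$ of the data. A clear violation of (4) can therefore be seen in a subgroup where $U$ is extreme. We will show that nothing else can be seen in the worst case.

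### 3.2. Algorithm design: subgroup-tested Q-learning

Fix $\eta\ge1/n$. Let $\mathcal N_t\subset\mathcal F_t$ be an $\eta$-net in the supremum norm with at most $N$ elements. Let $\mathcal B_t$ consist of the subgroups
$$\{(s,a):f_t(s,a)-g_t(s,a)>j/n\},\qquad f_t,g_t\in\mathcal N_t,\quad j\in\mathbb Z,\quad |j|\le2n,$$
and their complements. In a linear model, each subgroup is obtained by thresholding a linear score. Write $\widehat E$ and $\widehat{\operatorname{Cov}}$ for the empirical mean and covariance.

**Algorithm 1 (Subgroup-tested Q-learning).**

1. For $f\in\mathcal N_1\times\dots\times\mathcal N_T$, form the residuals $Z_t^f=f_t(S_t,A_t)-R_t-V^f_{t+1}(S_{t+1})$.
2. With the convention $0/0=0$, compute
$$G(f)=\max_{t\le T}\ \max_{B\in\mathcal B_t}\frac{|\widehat{\operatorname{Cov}}(1_B,Z^f_t)|}{(\widehat E1_B)^{1/2}} .$$
3. Return a minimizer $\hat f$ of $G$ and its greedy policy $\hat\pi$.

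The algorithm uses no propensities and no test threshold. For a $d$-dimensional linear model we take $\eta=1/n$, so that $N\le(3n)^d$ and nothing is left to tune. Each term of $G$ involves two adjacent stages, so dynamic programming finds $\hat f$ in time polynomial in $n$, $T$, $N$ and the number of actions. This time is exponential in $d$.

## 4. Theoretical behavior

**Assumption 1.** There are $f^*\in\mathcal F$ and unknown constants $\beta_t$ such that $Q_t^*(H_t,a)=f_t^*(S_t,a)+\beta_t$.

This is realizability with a free intercept. Intercepts do not affect decisions.

**Assumption 2.** The noise $\xi_t=R_t+V^*_{t+1}(H_{t+1})-Q^*_t(H_t,A_t)$ satisfies $E[e^{\lambda\xi_t}\mid H_t,A_t]\le e^{\lambda^2}$ for all real $\lambda$.

Rewards bounded by $M$ satisfy Assumption 2 after division by $TM$. For $\delta\in(0,1)$, define
$$\overline\epsilon_n=C\Big(\eta+\sqrt{\frac{\ln(nTN/\delta)}{n}}\Big),\qquad \underline\epsilon_n=\frac{c}{\sqrt{nT}\,\ln(nT)} .$$

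**Theorem 1.** *Fix any model $\mathcal F$ and any design.*

*(i) Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathsf D(\hat f,f^*)\le\overline\epsilon_n$ with probability at least $1-\delta$.*

*(ii) Let $f,g\in\mathcal F$ satisfy $\mathsf D(f,g)\le\underline\epsilon_n$. There are two Markov problems with this design that satisfy Assumptions 1 and 2, one with $f^*=f$ and one with $f^*=g$. They have the same transitions and logging policy, and the laws of their data are within total variation distance $1/4$.*

*Consequently, let $\ell$ be any pseudometric that ignores intercepts, and put $\Omega(\epsilon)=\sup\{\ell(f,g):f,g\in\mathcal F,\ \mathsf D(f,g)\le\epsilon\}$. With $\delta=1/4$,*
$$\tfrac12\,\Omega(\underline\epsilon_n)\ \le\ \text{minimax error in }\ell\ \le\ \Omega(\overline\epsilon_n).\tag{5}$$

Theorem 1 makes no coverage assumption, and it applies equally to linear models, sparse models, trees and neural networks. Suppose that some method achieves error $r$ with $n$ trajectories in a $d$-dimensional linear model. That method may be tailored to the design and the loss. Algorithm 1 then achieves error $2r$ with $\tilde O(dTn)$ trajectories, knowing neither. The factor $dT$ is the number of parameters.

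**Remark 1.** The proof uses only that the map $f\mapsto V^f$ preserves $[-1,1]$, is nonexpansive in the supremum norm, and commutes with adding constants. Theorem 1 therefore also holds for the Q-function of a fixed policy $\pi$, with $V^f_t(s)=\sum_a\pi_t(a\mid s)f_t(s,a)$.

We turn to policy learning in the linear setting.

**Assumption 3.** The model is $f_t(s,a)=b_t(a)+\langle\theta_t,x_t(s,a)\rangle$ with $\theta_t\in\Theta_t$. The features $x_t(s,a)\in\mathcal X_t\subset\mathbb R^d$ and the offsets $b_t(a)\in[-\frac12,\frac12]$ are known. Each $\Theta_t$ is convex and symmetric about zero, and $|\langle\theta,x\rangle|\le\frac12$ on $\Theta_t\times\mathcal X_t$.

The offsets represent known action costs. Equivalently, they form one further feature whose weight is known.

**Assumption 4.** Given any history, the logging policy takes each action with probability at least $1/\mu$, where $\mu\ge2$.

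This is the overlap condition of Murphy (2005) and Yi et al. (2025). We now fix only the laws $\rho_t$ of the logged features $X_t=x_t(S_t,A_t)$, with bounded supports $\mathcal X_t$. We call $(\rho_t)$ the *feature design*. Let $\mathfrak R_n$ be the minimax regret over all problems that satisfy Assumptions 1–4 and have this feature design. For $u\in\mathbb R^d$, write $u(x)=\langle u,x\rangle$.

**Definition 2.** A sequence $u=(u_1,\dots,u_T)$, with $u_{T+1}=0$, is *$\epsilon$-hidden* if for every $t$ there is a probability measure $\nu_{t+1}\le\mu\rho_{t+1}$ such that
$$\mathsf D\big(u_t(X_t)\,\Vert\,u_{t+1}(X')\big)\le\epsilon,\qquad X'\sim\nu_{t+1}.$$
Here $\rho_{T+1}$ is a point mass. The *size* of $u$ is $\max_t\Gamma_{\mu^{-t}}(u_t(X_t))$. Let $\omega(\epsilon)$ be the supremum of the sizes of $\epsilon$-hidden sequences in $\prod_t\Theta_t$. The *horizon constant* $\mathcal K$ is the supremum of the sizes of $1$-hidden sequences in $(\mathbb R^d)^T$.

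By scaling, $\omega(\epsilon)/\epsilon$ is nonincreasing and at most $\mathcal K$. Define the skewness
$$\varsigma=\sup_{t,u}\frac{\Gamma_{\mu^{-t}}(u(X_t))}{\Gamma_{\mu^{-t}}(-u(X_t))},$$
with $0/0=1$. It equals $1$ if the design is *symmetric*, meaning that each $\rho_t$ is symmetric about its mean. The design has *radius* $\kappa$ if
$$|u(X_t)-Eu(X_t)|\le\kappa\operatorname{sd}(u(X_t))\quad\text{almost surely, for all }u\text{ and }t.$$
This is the usual condition of bounded, well-conditioned features. It implies $\varsigma\le\kappa^2$ by Lemma 1(d).

**Theorem 2.** *For every feature design, with $\overline\epsilon_n=C\sqrt{d\ln(nT)/n}$,*
$$\frac{\omega(\underline\epsilon_n)}{\mu\varsigma}\ \le\ \mathfrak R_n\ \le\ 4T\,\omega(\overline\epsilon_n).$$
*Algorithm 1 attains the upper bound. The lower bound holds with two actions, even if the transitions and the logging policy are known. The two bounds differ by a factor of at most $C\mu\varsigma\sqrt d\,(T\ln(nT))^{3/2}$.*

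**Corollary 1.** *Let the features be centered with radius $\kappa$, and let each $\Theta_t$ be the largest set allowed by Assumption 3. For $r<1/(2\mu\kappa^4)$, the number of trajectories needed for regret $r$ is $\mathcal K^2/r^2$, up to a factor polynomial in $d$, $T$, $\mu$, $\kappa$ and $\ln(1/r)$. In particular, a family of such designs permits polynomial sample complexity if and only if $\mathcal K$ is polynomially bounded.*

## 5. Examples

### 5.1. The price of a long horizon

Call a design *elliptical* if every centered score $u(X_t)-Eu(X_t)$ is distributed as a multiple of one symmetric variable $Z$, and all multiples occur at every stage. For such designs, a scalar recursion gives $\mathcal K$ exactly.

**Proposition 1.** *For an elliptical design, let $h(\alpha)=\Gamma_\alpha(Z)$ and*
$$F(\sigma)=\inf_{\alpha\le1/2}\frac{\sigma h(\alpha/\mu)+\alpha^{-1/2}}{h(\alpha)},\qquad \mathcal K_0=\inf_{\alpha\le1/2}\ \alpha^{-1/2}\Big(\frac{h(\alpha/\mu)}{h(\alpha)}\Big)^T .$$
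*Then $\mathcal K=\max_th(\mu^{-t})F^{T+1-t}(0)$, where $F^k$ is the $k$-th iterate. If the radius is $\kappa$, then $\sqrt{\mathcal K_0}/(\mu\kappa^2)\le\mathcal K\le T\kappa^2\mathcal K_0$.*

For such a design with polynomial radius, a long horizon is affordable exactly when the tail profile $h$ is nearly flat at some polynomially small level.

**Theorem 3.**

*(a) Uniform features on a ball. For fixed $d,\mu$ and large $T$, with constants depending on $d$ and $\mu$,*
$$c\,(T/\ln T)^{(d+1)/4}\le\mathcal K\le C\,T^{(d+5)/4}.$$

*(b) Gaussian features. Let $X_t=\Sigma_t^{1/2}\zeta\,1\{\|\zeta\|\le R\}$, with $\zeta$ standard normal in $\mathbb R^d$, $\Sigma_t\ne0$, and $R$ sufficiently large given $d,T,\mu$. With $y=\sqrt{T\ln\mu/2}$,*
$$\frac{e^{y}}{3\mu\sqrt{1+2y}}\le\mathcal K\le5Ty\,e^{y}.$$

*(c) Radius $\kappa>1$. With $\mathcal E=\exp\sqrt{T\ln\mu\ln\kappa}$, the supremum over these designs satisfies*
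$$\frac{\mathcal E}{\mu\kappa^{3/2}}\le\sup\mathcal K\le CT^2\kappa^2\ln(\mu\kappa)\,\mathcal E .$$

*(d) Moments of order $q>2$. Fix $\kappa\ge\sqrt2$, and consider designs whose centered scores $Y$ all satisfy $\|Y\|_q\le\kappa\|Y\|_1$. With $C$ depending on $q,\kappa,\mu$,*
$$\tfrac12\mu^{T/q}\le\sup\mathcal K\le CT^C\mu^{T/q}.$$

*(e) All designs. We have $\frac12\mu^{T/2}\le\sup\mathcal K\le8\mu^{T/2}$.*

Part (e) recovers the familiar cost of importance sampling. Part (c) is consistent with the exponential lower bound of Wang et al. (2021), whose construction leads the policy to states that the data never visit.

### 5.2. Comparison with spectral methods

Call a learner *moment based* if it uses the rewards only through the sums $\sum_iR_{i,t}$ and $\sum_iX_{i,t}R_{i,t}$. It may use states and actions freely. This class contains least squares Q-learning. It also contains spectral Q-learning with any filter, including the adaptive rule of Yi et al. (2025).

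**Theorem 4.** *Let $d=1$, $\mu=2$ and $\Theta_t=[-\frac12,\frac12]$, and let each $\rho_t$ be uniform on $\{\pm\frac12,\pm1\}$. Algorithm 1 has regret at most $CT^2\sqrt{\ln(nT)/n}$ with probability at least $3/4$. If $n\le(6/5)^{2(T-1)}$, every moment based learner has regret at least $3/64$ with probability above $1/4$ on some problem with this design.*

The example builds on the divergence mechanism of Tsitsiklis and Van Roy (1996) and on the moment matching argument of Perdomo et al. (2023).

### 5.3. Managerial implications

- **Auditing a log.** The feature covariance matrix does not tell whether a log can support a long-horizon policy. The designs in Theorem 3 can all be scaled to unit covariance. The relevant information is in the tails of linear scores.
- **Choosing features.** Bounded features with substantial mass at their extremes limit the growth of errors. Theorem 3(a) also gives a quantitative reason to prefer few features, since the dimension sets the degree of the polynomial in $T$.

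## 6. Conclusion and future work

We have characterized what batch Q-learning can learn from a correct model and a given data distribution. The answer is a comparison of tails at consecutive stages, and subgroup tests of the Bellman residual attain it.

The results have limits. They concern independent trajectories and the worst transitions compatible with the design, so further knowledge of the transitions can help. The bounds match up to polynomial factors, and for regret these include the skewness $\varsigma$. The regret lower bound also allows known action costs. Finally, Algorithm 1 is a statistical benchmark. Finding the designs on which an efficient algorithm matches it is the main question left open.

## Appendix A. Theoretical challenges

**Challenge 1: Avoiding a loss at every stage.** A bound that loses a constant factor per stage is off by an exponential factor overall. Both directions of our argument keep the coefficient of the next-stage term in (4) equal to one. All losses fall on the additive term.

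**Challenge 2: Building transitions from inequalities.** The converse must turn approximate tail inequalities into a transition kernel under which the two reward functions nearly agree. Lemma 2 does this.

**Challenge 3: Turning estimation error into regret.** A hidden error must affect a decision without changing the design or revealing itself in earlier rewards. Section B.3 arranges this.

## Appendix B. Proofs

### B.1. Key lemmas

**Lemma 1.** *Let $Y,Y'$ be square integrable.*

*(a) The maximum in (3) is attained by a $\varphi$ that equals $1$ where $Y$ exceeds a threshold, equals $0$ where $Y$ is below it, and is constant at the threshold. We have $L_{-Y}(\alpha)=L_Y(1-\alpha)$. Also, $\Gamma_\alpha(Y)$ is the largest increase in the mean of $Y$ under a change of measure with density at most $1/\alpha$.*

*(b) For $\varphi$ as in (3), $|\operatorname{Cov}(\varphi,Y)|\le\sqrt{\bar\alpha}\operatorname{sd}(Y)$. Hence $|L_Y(\alpha)-L_{Y'}(\alpha)|\le\sqrt{\bar\alpha}\operatorname{sd}(Y-Y')$.*

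*(c) For any $\sigma$-field $\mathcal G$, $L_{E[Y\mid\mathcal G]}\le L_Y$.*

*(d) If $|Y-EY|\le\kappa\operatorname{sd}(Y)$ and $\alpha\le\frac12$, then $\operatorname{sd}(Y)/\kappa\le\Gamma_\alpha(Y)\le\kappa\operatorname{sd}(Y)$.*

*Proof.* Part (a) is the Neyman–Pearson lemma, together with the substitutions $1-\varphi$ and $\varphi/\alpha$. Part (b) follows from Cauchy–Schwarz and $\operatorname{Var}\varphi\le\alpha(1-\alpha)$. In (c), the left side has a $\mathcal G$-measurable maximizer. In (d), the upper bound is immediate, and the lower bound follows from the choice $\varphi=\alpha\{1+(Y-EY)/(\kappa\operatorname{sd}Y)\}$. ∎

**Lemma 2.** *Let $X\sim\rho$ and $X'\sim\nu$ take values in standard Borel spaces. Suppose that $U=u(X)$ and $W=w(X')$ lie in intervals of total length at most $M$, and that $\mathsf D(U\Vert W)\le\epsilon$ with $0<\epsilon\le M$. Then there is a Markov kernel $K$ with $\rho K=\nu$ and*
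$$\operatorname{sd}_\rho(u-Kw)\le5\epsilon\ln(eM/\epsilon).$$

*Proof.* Round $U$ within its interval to a finitely valued $\tilde U=\tilde u(X)$ with $|\tilde U-U|\le\epsilon$. By Lemma 1(b), $\mathsf D(\tilde U\Vert W)\le2\epsilon$.

Consider the functions $m(z)=E[W\mid\tilde U=z]$ that arise from couplings of $\tilde U$ and $W$. They form a compact convex set, being a continuous affine image of the set of couplings. Choose $m$ to minimize $s=\operatorname{sd}(\tilde U-m(\tilde U))$. Let $\psi(z)=z-m(z)-E[\tilde U-W]$. Then $\psi(\tilde U)$ has mean zero and variance $s^2$, and $|\psi|\le M$. First-order optimality gives
$$E[\psi(\tilde U)m'(\tilde U)]\le E[\psi(\tilde U)m(\tilde U)]\quad\text{for every feasible }m'.\tag{6}$$

We claim that $\psi$ is nondecreasing. Suppose that $z<z'$ and $\psi(z)>\psi(z')$. Then $m(z')>m(z)$. Exchange a small mass $\gamma$ between the conditional laws of $W$ given $z$ and given $z'$. This preserves both marginals. It raises $E[\psi m]$ by $\gamma(\psi(z)-\psi(z'))(m(z')-m(z))>0$, which contradicts (6).

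Now couple $\tilde U$ and $W$ as nondecreasing functions of one uniform variable. Let $p_v=P(\psi(\tilde U)>v)$. Since $\psi$ is nondecreasing,
$$\operatorname{Cov}\big(1\{\psi(\tilde U)>v\},\,\tilde U-W\big)=L_{\tilde U}(p_v)-L_W(p_v)\le2\epsilon\sqrt{\bar p_v}.$$
Chebyshev's inequality gives $\bar p_v\le\min\{1,s^2/v^2\}$. Apply (6) to this coupling and integrate over $v\in[-M,M]$. If $s>0$, we obtain
$$s^2\le\operatorname{Cov}(\psi(\tilde U),\tilde U-W)\le4\epsilon\int_0^M\min\{1,s/v\}\,dv=4\epsilon s\ln(eM/s).$$
So either $s\le\epsilon$ or $s\le4\epsilon\ln(eM/\epsilon)$.

To define $K(x,\cdot)$, draw a value of $W$ from the optimal coupling given $\tilde U=\tilde u(x)$. Then draw $X'$ from $\nu$ conditionally on that value. On the remaining null set of $x$, put $K(x,\cdot)=\nu$. Then $\rho K=\nu$ and $Kw=m\circ\tilde u$ almost surely, so $\operatorname{sd}_\rho(u-Kw)\le s+\epsilon$. ∎

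**Lemma 3.** *Let $\Lambda=\ln(60nTN^4/\delta)$ and $\tau=\eta+\sqrt{\Lambda/n}$. Define $U_t,W_{t+1}$ by (2) for the pair $(\hat f,f^*)$, on a fresh trajectory. With probability at least $1-\delta$, for all $t$ and all $B\in\mathcal B_t$,*
$$|\operatorname{Cov}(1_B,U_t-W_{t+1})|\le C\tau\sqrt{\bar p},\qquad p=P_t(B).$$

*Proof.* For $\tau>1$ this follows from Lemma 1(b), so let $\tau\le1$. Put $\Delta_t^f=Z_t^f-Z_t^{f^*}$. Then $|\Delta^f_t|\le4$ and $\Delta_t^{\hat f}=U_t-W_{t+1}$. Also, $Z^{f^*}_t$ equals $-\xi_t$ plus a constant. The family $\mathcal B_t$ has at most $10nN^2$ members and contains the whole space.

For fixed $t$, $B$ and net elements $f_t,f_{t+1}$, each of the following bounds fails with probability at most $2e^{-\Lambda}$:
$$|\widehat E[1_B\xi_t]|\le2\tau(\widehat E1_B)^{1/2},\qquad|(\widehat E-E)1_B|\le C(\tau\sqrt p+\tau^2),\qquad|(\widehat E-E)1_B\Delta_t^f|\le C(\tau\sqrt p+\tau^2).$$
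The first follows from Assumption 2, conditionally on the stage-$t$ histories and actions. The others are Bernstein's inequality. By a union bound, all of them hold with probability at least $1-\delta$.

The first bound gives $G(f^*)\le4\tau$. Let $\bar f$ be a net point within $\eta$ of $f^*$. Since $|\Delta^{\bar f}_t|\le2\eta$, we have $G(\hat f)\le G(\bar f)\le6\tau$. Hence
$$|\widehat{\operatorname{Cov}}(1_B,\Delta_t^{\hat f})|\le10\tau(\widehat E1_B)^{1/2}.$$
By the other two bounds, $(\widehat E1_B)^{1/2}\le C(\sqrt p+\tau)$, and the empirical covariance is within $C(\tau\sqrt p+\tau^2)$ of the true one. Applying this to $B$ and to its complement gives
$$|\operatorname{Cov}(1_B,\Delta_t^{\hat f})|\le C(\tau\sqrt{\bar p}+\tau^2).$$
This proves the claim if $\bar p\ge\tau^2$. Otherwise the covariance is at most $8\bar p\le8\tau\sqrt{\bar p}$ in absolute value. ∎

### B.2. Proof of the estimation error

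*Proof of Theorem 1(i).* Work on the event of Lemma 3. Let $\tilde U=\lceil n(\hat f_t-\bar f_t)(S_t,A_t)\rceil/n$. Then $|\tilde U-U_t|\le2\eta$, and every upper level set of $\tilde U$ belongs to $\mathcal B_t$.

Fix $\alpha$, and let $\varphi$ attain $L_{\tilde U}(\alpha)$ as in Lemma 1(a). It is a convex combination of the indicators of two upper level sets. Since $p\mapsto\sqrt{\bar p}$ is concave, Lemma 3 gives $\operatorname{Cov}(\varphi,U_t-W_{t+1})\le C\tau\sqrt{\bar\alpha}$. Two uses of Lemma 1(b) now yield
$$L_{U_t}(\alpha)\le\operatorname{Cov}(\varphi,U_t)+4\eta\sqrt{\bar\alpha}\le L_{W_{t+1}}(\alpha)+(C+4)\tau\sqrt{\bar\alpha}.\qquad∎$$

*Proof of Theorem 1(ii).* Put $\epsilon'=5\underline\epsilon_n\ln(8e/\underline\epsilon_n)$. Choose the constant $c$ in $\underline\epsilon_n$ so small that, for all $n\ge2$ and all $T$,
$$nT\epsilon'^2\le1/16.\tag{7}$$
Lemma 2 with $M=8$ gives kernels $K_t$ that map $P_t$ to the state marginal of $P_{t+1}$ and satisfy
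$$\|e_t\|_{L_2(P_t)}\le\epsilon',\qquad e_t=f_t-g_t-K_t(V^f_{t+1}-V^g_{t+1})-m_t .$$
Here $m_t$ is the centering constant, and the state after stage $T$ is a single point.

In both problems, draw $S_1$ from its marginal, log actions from $P_t(a\mid s)$, and use the transitions $K_t$. By induction, the design is $(P_t)$. Rewards have independent standard normal noise. Their means are $f_t-K_tV^f_{t+1}$ in the first problem and $g_t-K_tV^g_{t+1}+m_t$ in the second.

Backward induction gives $Q^*_t=f_t$ in the first problem and $Q_t^*=g_t+\sum_{j\ge t}m_j$ in the second. The noise $\xi_t$ is a standard normal variable plus an independent centered variable of range at most $2$. So Assumption 2 holds by Hoeffding's lemma.

The mean rewards differ by $e_t$. The Kullback–Leibler divergence between the data laws is therefore at most $nT\epsilon'^2/2$. Pinsker's inequality and (7) prove (ii).

The upper bound in (5) follows from (i). For the lower bound, the events $\ell(\hat f,f)<\ell(f,g)/2$ and $\ell(\hat f,g)<\ell(f,g)/2$ are disjoint for any estimator $\hat f$. If each had probability at least $3/4$ in its own problem, the total variation distance would be at least $1/2$. ∎

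### B.3. Proof of the generalization error

*Proof of Theorem 2, upper bound.* Put $u=(\hat\theta-\theta^*)/2$, which lies in $\prod_t\Theta_t$. At any state, $W_{t+1}$ lies between the smallest and the largest of the numbers $2u_{t+1}(x_{t+1}(s,a))$. Hence there is a randomized choice of action whose feature $X'$ satisfies
$$W_{t+1}=E[2u_{t+1}(X')\mid S_{t+1}].$$
By Assumption 4, the law of $X'$ is at most $\mu\rho_{t+1}$. Theorem 1(i) and Lemma 1(c) show that $u$ is $\overline\epsilon_n$-hidden with probability at least $3/4$. So is $-u$.

Since $\hat\pi$ is greedy, the $t$-th term of (1) is at most
$$2E_{\hat\pi}\big[u_t(x_t(S_t,\hat\pi_t))-u_t(x_t(S_t,\pi^*_t))\big],$$
where $\pi^*$ is optimal. By Assumption 4, both features here have laws at most $\mu^t\rho_t$. By Lemma 1(a), the term is at most $2\Gamma_{\mu^{-t}}(u_t(X_t))+2\Gamma_{\mu^{-t}}(-u_t(X_t))\le4\omega(\overline\epsilon_n)$. ∎

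*Proof of Theorem 2, lower bound.* Let $u\in\prod_j\Theta_j$ be $\underline\epsilon_n$-hidden. Fix a stage $t$ and put
$$m=\min_\pm\Gamma_{\mu^{-t}}(\pm u_t(X_t)).$$
It suffices to show that $\mathfrak R_n\ge m/\mu$.

Lemma 2 gives kernels $K_j$ with $\rho_jK_j=\nu_{j+1}\le\mu\rho_{j+1}$. The centered version $e_j$ of $u_j-K_ju_{j+1}$ has norm at most $\epsilon'$ in $L_2(\rho_j)$. By Lemma 1(a), and mixing with $\rho_t$ if necessary, there are probability measures $\gamma^0,\gamma^1\le\mu^t\rho_t$ under which $u_t$ has means $Eu_t(X_t)-m$ and $Eu_t(X_t)+m$.

**States and transitions.** We build two problems, indexed by a sign, with actions $\{0,1\}$. A state contains a pair $(x^0,x^1)$, and action $a$ has feature $x^a$. The state also records whether all earlier actions were $1$. At stages $j\ne t$, set $b_j(a)=a-\frac12$ and log action $1$ with probability $1/\mu$. At stage $t$, set $b_t=0$ and log uniformly.

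- At a stage $j<t$, draw $x^0=x^1$ afresh from $\rho_j$.
- At stage $t$, if all earlier actions were $1$, the state is *critical* with probability $1/\mu$. In all other cases it is ordinary. A critical state has independent $x^a\sim\gamma^a$. An ordinary state has $x^0=x^1$ drawn from $\{\rho_t-\mu^{-t}(\gamma^0+\gamma^1)/2\}/(1-\mu^{-t})$.
- After feature $x$ is chosen at a stage $j\ge t$, draw $x^1\sim K_j(x,\cdot)$ and $x^0\sim(\mu\rho_{j+1}-\nu_{j+1})/(\mu-1)$.

The logging policy reaches a critical state with probability $\mu^{-t}$. It follows that the logged feature has law $\rho_j$ at every stage $j$.

**Rewards.** Let $\gamma=\frac12E|u_t(x^1)-u_t(x^0)|$ at a critical state, so that $m\le\gamma\le\frac12$. For $j\ge t$, the reward is $b_j(a)\pm e_j(x^a)$ plus independent standard normal noise. For $j<t$ it is $b_j(a)$, except that $\gamma/\mu$ is subtracted at stage $t-1$ when the first $t-1$ actions all equal $1$.

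**Realizability.** For $j\ge t$, backward induction gives
$$Q_j^*=b_j(a)\pm u_j(x^a)+\text{constant}.$$
The induction uses that action $1$ is optimal for $j>t$, because $|u_j|\le\frac12$. At stage $t$,
$$V_t^*=\pm\tfrac12\big(u_t(x^0)+u_t(x^1)\big)+\tfrac12|u_t(x^1)-u_t(x^0)|+\text{constant}.$$
The first term has mean $\pm Eu_t(X_t)$ at both critical and ordinary states. The conditional mean of the second is cancelled by the deduction at stage $t-1$. Hence $Q_j^*=b_j(a)+\text{constant}$ for $j<t$. The noise condition holds as in Section B.2. So Assumptions 1–4 hold in both problems.

**Regret.** Take any policy, and let $p$ be the probability that its first $t-1$ actions all equal $1$. Its history up to the decision at stage $t$ has the same law in both problems. An earlier action $0$ costs $1$ in each problem. At a critical state, the two losses of any action sum to $|u_t(x^1)-u_t(x^0)|$. By (1), the two regrets sum to at least
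$$2(1-p)+2p\gamma/\mu\ge2m/\mu .$$
So no policy has regret below $m/\mu$ in both problems. By (7), the divergence between the data laws is at most $2nT\epsilon'^2\le1/8$, and their total variation distance is at most $1/4$. Thus $\mathfrak R_n\ge m/\mu$.

The stated ratio of the two bounds follows because $\omega(\epsilon)/\epsilon$ is nonincreasing. ∎

*Proof of Corollary 1.* Let $u$ be $1$-hidden with size $A>0$. By Lemma 1(d), $|u_t(x)|\le\kappa^2A$ on $\mathcal X_t$. Scaling $u$ by $\min\{\epsilon,1/(2\kappa^2A)\}$ shows that
$$\min\{\mathcal K\epsilon,\,1/(2\kappa^2)\}\le\omega(\epsilon)\le\mathcal K\epsilon .$$
By Theorem 2, regret $r$ is attained if $4T\mathcal K\overline\epsilon_n\le r$, and it requires $\mathcal K\underline\epsilon_n\le\mu\kappa^2r$. Solve these inequalities for $n$, using $\ln\mathcal K\le CT\ln\mu$ from Theorem 3(e). ∎

### B.4. Proofs for the examples

Write $Y_t=u_t(X_t)-Eu_t(X_t)$ and $w_\alpha(Y)=\frac12\{\Gamma_\alpha(Y)+\Gamma_\alpha(-Y)\}$. Let $\chi_t$ be the decreasing rearrangement of $|Y_t|$ on $(0,1)$, with $Y_{T+1}=0$.

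**Lemma 4.** *Every $1$-hidden sequence satisfies, for all $t$ and $\alpha\le\frac12$,*
$$w_\alpha(Y_t)\le w_{\alpha/\mu}(Y_{t+1})+\alpha^{-1/2}.\tag{8}$$
*Hence, for $1\le L\le T+1-t$,*
$$w_\alpha(Y_t)\le w_{\alpha\mu^{-L}}(Y_{t+L})+4\mu^{(L-1)/2}\alpha^{-1/2}.\tag{9}$$
*For a symmetric design, (8) is equivalent to being $1$-hidden, and it is implied by*
$$\int_0^1\big[\chi_t(a)-\chi_{t+1}(a/\mu)\big]_+^2\,da\le2\qquad\text{for all }t.\tag{10}$$

*Proof.* The quantity $2w_\alpha$ is the largest difference of means under two measures with density at most $1/\alpha$. A measure at most $\nu_{t+1}/\alpha$ is at most $\mu\rho_{t+1}/\alpha$. Averaging (4) over the two signs therefore gives (8). Iterating gives (9).

For a symmetric design, let $\nu_{t+1}$ be $\mu\rho_{t+1}$ restricted to the top and bottom $1/(2\mu)$ fractions of $Y_{t+1}$, splitting atoms if needed. With this choice, (4) is exactly (8). Moreover,
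$$w_\alpha(Y_t)-w_{\alpha/\mu}(Y_{t+1})=\frac1{2\alpha}\int_0^{2\alpha}\{\chi_t(a)-\chi_{t+1}(a/\mu)\}\,da,$$
so (10) implies (8) by Cauchy–Schwarz. ∎

*Proof of Proposition 1.* Let $Y_t$ be distributed as $\sigma_tZ$, with $\sigma_t\ge0$. Then (8) reads
$$\sigma_th(\alpha)\le\sigma_{t+1}h(\alpha/\mu)+\alpha^{-1/2}\qquad\text{for all }\alpha\le\tfrac12,\tag{11}$$
that is, $\sigma_t\le F(\sigma_{t+1})$. Since $F$ is nondecreasing, the formula for $\mathcal K$ follows.

Normalize $\operatorname{sd}(Z)=1$, so that $1/\kappa\le h\le\kappa$. Iterating (11) at a fixed $\alpha$ gives $\mathcal K\le T\kappa^2\mathcal K_0$.

For the lower bound, let $\lambda=\mathcal K_0^{1/(2T)}$. The function $\alpha h(\alpha)$ is nondecreasing on $(0,\frac12]$, so $\mathcal K_0\le\sqrt2\mu^T$ and $1\le\lambda\le\mu$. Take $\sigma_t=\lambda^{T-t}/\kappa$. At $t=T$, (11) is immediate. For $t<T$ and $\alpha\ge1/\mathcal K_0$, it holds because $h(\alpha/\mu)/h(\alpha)\ge\lambda$. For $\alpha<1/\mathcal K_0$, it holds because $\sigma_th(\alpha)\le\sqrt{\mathcal K_0}$. Thus $\mathcal K\ge\sigma_1/\kappa\ge\sqrt{\mathcal K_0}/(\mu\kappa^2)$. ∎

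*Proof of Theorem 3(a).* Let $Z$ be one coordinate of a uniform point in the unit ball, and let $k=(d+1)/2$. Then $P(|Z|>1-v)$ is asymptotic to a positive multiple of $v^k$ as $v\to0$.

Use (11) with $\alpha=P(Z>1-\frac1{2T})\ge cT^{-k}$. Here $h(\alpha)\ge1-\frac1{2T}$ and $h\le1$. Hence $\mathcal K\le\max_t\sigma_t\le2T\alpha^{-1/2}$, which is the upper bound.

The rearrangement $\chi$ of $|Z|$ is continuous and strictly decreasing, and $1-\chi(a)$ is asymptotic to a positive multiple of $a^{1/k}$. So $\ln\{\chi(a/\mu)/\chi(a)\}\ge c'a^{1/k}$ on $(0,1)$ for some $c'>0$. Put
$$a_0=\Big(\frac{k\ln T}{c'T}\Big)^k,\qquad\sigma_t=a_0^{-1/2}\,T^{-k(t-1)/T}.$$
For $t<T$, the integrand in (10) vanishes when $a\ge a_0$, so the integral is at most $1$. For large $T$ we also have $\sigma_T\le1$. Thus $\mathcal K\ge a_0^{-1/2}h(\frac12)$. ∎

*Proof of Theorem 3(b).* First let $Z$ be standard normal, with density $\phi$. Put $y_t=\sqrt{(T+1-t)\ln\mu/2}$, so that $y_1=y$ and
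$$\frac{\ln\mu}{4y_t}\le y_t-y_{t+1}\le\min\Big\{\frac{\ln\mu}{4y_{t+1}},\sqrt{\frac{\ln\mu}2}\Big\}.\tag{12}$$

**Upper bound.** If $P(Z>z)=\alpha$, then $h(\alpha)=\phi(z)/\alpha$ and
$$\frac{d(h^2)}{d\ln(1/\alpha)}=2h(h-z)=2\{1-\operatorname{Var}(Z\mid Z>z)\}\le2 .$$
Hence $h(\mu^{-t})\le2y$ and $h(\alpha/\mu)/h(\alpha)\le\exp\{\ln\mu/h(\alpha)^2\}$. At stage $t$, choose $\alpha$ with $h(\alpha)^2=4y_t$. Then $h\ge1$, $\alpha<\frac12$ and $0\le z\le h$. It follows that $\alpha^{-1/2}/h=\{h\phi(z)\}^{-1/2}\le2e^{y_t}$. By (11) and (12),
$$\sigma_te^{-y_t}\le\sigma_{t+1}e^{-y_{t+1}}+2 .$$
Thus $\mathcal K\le4Tye^y$.

**Lower bound.** The rearrangement $\chi$ of $|Z|$ satisfies $\chi(a)^2\le2\ln(1/a)$. The Mills ratio bound gives $d\ln\chi/d\ln(1/a)\ge1/(1+\chi^2)$. Take $\sigma_t=e^{y_t}$ and $a_t=\min\{1,\mu e^{1/2-2y_{t+1}}\}$.

For $a_t\le a<1$ we have $\ln\{\chi(a/\mu)/\chi(a)\}\ge\ln\mu/(4y_{t+1})$. By (12), the integrand in (10) vanishes there. The integral is therefore at most
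$$2e^{2y_t}a_t\{1+\ln(1/a_t)\}\le2e\mu^2(1+2y),$$
where we used (12) and $\sqrt{2\ln\mu}\le\frac12+\ln\mu$. Divide all $\sigma_t$ by $\mu\sqrt{e(1+2y)}$, so that (10) holds. Since $h(1/\mu)\ge\sqrt{2/\pi}$, we get $\mathcal K\ge e^y/(2.1\mu\sqrt{1+2y})$.

**Truncation.** The truncated design is elliptical with $Z_R=\zeta_11\{\|\zeta\|\le R\}$, and $\operatorname{sd}(Z_R-\zeta_1)\to0$ as $R\to\infty$. By Lemma 1(b), $\sqrt\alpha\,\Gamma_\alpha(Z_R)$ converges to $\sqrt\alpha\,h(\alpha)$ uniformly in $\alpha$. The upper bound uses finitely many levels $\alpha$. The sequence in the lower bound satisfies (11) with its last term multiplied by $1+o(1)$. Both bounds therefore hold for large $R$ with the stated constants. ∎

*Proof of Theorem 3(c).* Let $r=\ln\kappa/\ln\mu$, so that $\mathcal E=\kappa^{\sqrt{T/r}}$.

**Upper bound.** Let $u$ be $1$-hidden, and put $\sigma_t=\operatorname{sd}(Y_t)$. By (9) and Lemma 1(d), $|Y_t|\le6\kappa^2\mu^{T/2}$. Lemma 2 then gives kernels with $\rho_tK_t\le\mu\rho_{t+1}$ and
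$$\operatorname{sd}_{\rho_t}(u_t-K_tu_{t+1})\le D:=CT\ln(\mu\kappa).$$
Each $K_t$ preserves almost sure bounds. By Jensen's inequality, it has norm at most $\sqrt\mu$ from $L_2(\rho_{t+1})$ to $L_2(\rho_t)$. Unrolling $L$ stages gives
$$\sigma_t\le\kappa\sigma_{t+L}+4D\mu^{(L-1)/2}.$$

Let $L_j=\lfloor2jr\rfloor+1$, so that $\mu^{(L_j-1)/2}\le\kappa^j$. Induction on $k$, with $L=\min\{L_k,T+1-t\}$, shows that $\sigma_t\le4Dk\kappa^k$ whenever $T+1-t\le L_1+\dots+L_k$. This sum is at least $\max\{k,rk^2\}$, so $k=\min\{T,\lceil\sqrt{T/r}\rceil\}$ covers all stages. By Lemma 1(d), $\mathcal K\le4DT\kappa^2\mathcal E$.

**Lower bound.** Take $d=1$, $u_t=1$ and $k=\max\{0,\lfloor\sqrt{T/r}-\frac12-\frac1r\rfloor\}$. Going backward from stage $T$, form blocks $j=1,\dots,k$ of $\lceil2jr\rceil+1$ stages each. They fit, since their total length is at most $rk(k+1)+2k\le T$.

In block $j$, let $Y_t$ be symmetric, with $|Y_t|=\kappa^j$ with probability $p_t$ and $|Y_t|=\kappa^{j-1}$ otherwise. Going backward through the block, $p_t$ starts at $\mu^{-\lceil2jr\rceil}$ and is multiplied by $\mu$ at each stage until it reaches $1$. At the remaining stages let $Y_t=\pm\kappa^k$ with equal probabilities. The design $X_t=Y_t$ has radius $\kappa$.

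The integral in (10) vanishes except at stage $T$ and at the latest stage of each block. At stage $T$ it is at most $2$. At the latest stage of a block $j\ge2$ it is at most $p_t\kappa^{2j}\le1$. Hence $\mathcal K\ge\Gamma_{1/\mu}(Y_1)=\kappa^k\ge\mathcal E/(\mu\kappa^{3/2})$. ∎

*Proof of Theorem 3(d) and (e).* For the lower bounds let $q\ge2$ and $d=1$. For $t<T$, take $u_t=0$ and let $X_t$ be a fair sign. Let $X_T=Y_T$ be symmetric, with $|Y_T|=\mu^{T/q}$ with probability $\mu^{-T}$ and $|Y_T|=1$ otherwise. Then $\|Y_T\|_q\le\sqrt2\le\sqrt2\|Y_T\|_1$, so (10) and the moment condition hold. Also $\Gamma_{\mu^{-T}}(Y_T)\ge\mu^{T/q}/2$. The case $q=2$ gives the lower bound in (e).

The upper bound in (e) follows from (9) with $L=T+1-t$ and $\alpha=\mu^{-t}$, since $\Gamma_\alpha\le2w_\alpha$.

For the upper bound in (d), note that $w_{1/2}(Y)=E|Y-\operatorname{median}(Y)|\ge\frac12\|Y\|_1$ for centered $Y$. Hölder's inequality then gives
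$$\Gamma_\alpha(\pm Y_t)\le\alpha^{-1/q}\|Y_t\|_q\le2\kappa\alpha^{-1/q}w_{1/2}(Y_t).\tag{13}$$
Put $z_k=\mu^{-k/q}w_{1/2}(Y_{T+1-k})$, so that $z_0=0$. Apply (9) with $\alpha=\frac12$ and $L=\lfloor2k/q\rfloor+1\le k$. With (13), this yields $z_k\le3\kappa z_{k-L}+6$.

Since $k-L\le(1-2/q)k$, the recursion reaches zero within $J=\lfloor\frac q2\ln T\rfloor+1$ steps. So $z_k\le6J(3\kappa)^J$. By (13), $\mathcal K\le12\kappa J(3\kappa)^J\mu^{(T+1)/q}$. ∎

*Proof of Theorem 4.* Inequality (8) at $\alpha=\frac14$ reads $|u_t|\le|u_{t+1}|+2$. Hence $\mathcal K\le2T$, and Theorem 2 gives the first claim.

For the second claim, use the two problems of Section B.3 with the critical states at stage $1$. Take $u_j=\frac18(\frac56)^{j-1}$, and let $K_j(x,\cdot)$ be the point mass at $\operatorname{sign}(x)$, so that $\rho_jK_j\le2\rho_{j+1}$. The realizability and regret arguments there do not require $e_j$ to be small. Since $m=3/32$, no policy has regret below $3/64$ in both problems. It remains to show that the reward sums cannot distinguish them.

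For $j<T$ we have $e_j(x)=u_j\{x-\frac56\operatorname{sign}(x)\}$. Thus $|e_j|\le u_j/3$ and $Ee_j(X_j)=E[X_je_j(X_j)]=0$. Let $\mathbf e_j=(e_j(X_{i,j}))_{i\le n}$. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^n$ onto the span of the constant vector and $(X_{i,j})_{i\le n}$.

States and actions have the same law in both problems. Given them, the stage-$j$ sums are equivalent to the projection of the Gaussian reward vector by $\Pi_j$. The divergence between the two laws of the learner's input is therefore $2\sum_jE\|\Pi_j\mathbf e_j\|^2$.

Fix $j<T$, and let $z_i=(1,X_{i,j})^\top$. The matrix $\widehat\Sigma=n^{-1}\sum_iz_iz_i^\top$ has mean $\operatorname{diag}(1,\frac58)$ and mean squared Frobenius deviation $89/(64n)$. By Markov's inequality, $\widehat\Sigma\succeq\frac14I$ except with probability at most $10/n$. When $\widehat\Sigma\succeq\frac14I$,
$$\|\Pi_j\mathbf e_j\|^2\le\frac4n\Big\|\sum_iz_ie_j(X_{i,j})\Big\|^2 .$$
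The summands are independent and centered, so the right side has mean at most $8u_j^2/9$. In all cases $\|\Pi_j\mathbf e_j\|^2\le nu_j^2/9$. Hence $E\|\Pi_j\mathbf e_j\|^2\le2u_j^2$.

At stage $T$ we use $\|\mathbf e_T\|^2\le nu_T^2\le1/64$. The divergence is thus at most $\frac4{64}\cdot\frac{36}{11}+\frac2{64}<\frac14$. By Pinsker's inequality, the total variation distance is below $\frac12$. So the learner cannot have regret below $3/64$ with probability at least $3/4$ in both problems. ∎
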